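# A Poisson Limit for Rate Changes in Relaxed Drift Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian models of trait evolution often let a rate change on a random number of branches, and use the posterior distribution of that number to decide whether the rate is constant. The relaxed drift diffusion model of Gill et al. (2015) does this for directional trends. Here, we ask whether a large tree can convince this model that the drift is constant.

We prove that the posterior number of changes asymptotically contains a Poisson summand that the data do not update. The result holds for every tree shape, allows the tree and the diffusion precision to be unknown, and applies whether or not real changes are present. With the default prior and bounded external branch lengths, it caps the limiting Bayes factor for constant drift at $1+\sqrt2$, below the customary threshold of 3 for positive evidence. We find the exact limit under constant drift and show that the cap is attained. On coalescent trees with $N$ tips and $o(\log N)$ sampling dates, the Bayes factor tends to 1 even when the drift does change. Discarding the Poisson summand restores consistency under constant drift.

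## 1 Introduction

Evolutionary processes need not be homogeneous across a phylogeny, and the branches on which they change are seldom known. A common response is to place a prior on the number and locations of changes. Examples include random local clocks (Drummond and Suchard, 2010), shifting selective optima (Uyeda and Harmon, 2014) and the diversification model BAMM (Rabosky, 2014).

Gill et al. (2015) develop this idea for the drift of a Brownian trait. Their model permits a change on at most one of any two sister branches and gives the number of changes a Poisson prior with mean $\log 2\approx0.69$. For West Nile virus, they report posterior means of 0.63 and 0.71 changes, and Bayes factors of 0.87 and 1.04. These are almost exactly the values one would get without data. Would more sequences resolve the matter?

Earlier theory on trees addresses other questions. Ané (2008) shows that a shift on a specified lineage may not be consistently estimable, and Bastide et al. (2017) classify equivalent shift configurations on ultrametric trees. The influence of the prior on the number of shifts has been debated for BAMM, largely through numerical experiments (Moore et al., 2016; Mitchell and Rabosky, 2017). That software's distinction between "core" shifts and those expected under the prior is an informal precursor of the decomposition we prove.

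Outside phylogenetics, the closest work concerns sparse signals. For independent observations, an average of $N$ likelihood ratios tends to one under the null hypothesis when the squared signal is below $2\log N$ (Ingster, 1997). Arias-Castro et al. (2011) obtain detection thresholds for weakly correlated predictors. Narisetty and He (2014) achieve consistent variable selection with priors that widen as data accumulate, and Miller and Harrison (2014) show that small extra clusters make certain mixture posteriors inconsistent. In our problem, neighboring branches can give nearly collinear predictors, the tree may be unknown, and the truth may contain signals. To our knowledge, no limit law was previously available for the posterior number of changes on a phylogeny.

We identify a class of changes whose number retains its prior law, and derive from it a sharp bound and an exact limit for the Bayes factor. We apply these results to trees with bounded branch lengths and to coalescent genealogies, and then return to the viral examples. Proofs are in the Appendix.

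## 2 Methods

Let $\tau$ be a rooted bifurcating tree with $N$ tips and branch lengths $t_e>0$. Write $h\in\mathbb R^N$ for the root-to-tip times, $V$ for the matrix of shared path lengths, and $n_e$ for the number of tips below branch $e$.

A *change* $(e,\alpha)$ adds $\alpha\in\mathbb R^M$ to the drift on $e$ and all its descendants. Let $x_e\in\mathbb R^N$ record the time from the start of $e$ to each tip below it, with zeros at the other tips. Given a set $S$ of changes, the $N\times M$ trait matrix is

$$Y=\mathbf 1y^T+h\mu^T+\sum_{(e,\alpha)\in S}x_e\alpha^T+V^{1/2}\xi P^{-1/2}.\tag{1}$$

Here $y$ is the root trait, $\mu$ is the initial drift, $P$ is the precision matrix, and $\xi$ has independent standard normal entries.

The number $K=|S|$ has a Poisson$(\lambda)$ prior truncated at $N-1$. Given $K$, the changed branches are uniform among the $2^K\binom{N-1}{K}$ sets containing no pair of sisters. This is the prior targeted by the proposal ratio of Gill et al. The sizes are independent, with $\alpha\sim N(0,s_e^2I)$ on branch $e$. The *default prior* has $\lambda=\log2$ and a fixed common $s_e=s$, but we allow $s_e$ to depend on $N$ and $\tau$.

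We collect $\tau,P,y,\mu$ and any sequence parameters in $\omega$. The prior on $P$ is Wishart, $y$ is normal with precision proportional to $P$, and $\mu$ is normal or fixed at zero. These priors do not depend on $\tau$ or $N$, and $M$ and $\lambda$ are fixed. The data $D$ consist of $Y$ and possibly sequences, which are independent of $(S,Y)$ given $\omega$. We write $m$ for the marginal law of $D$ and $\Pi(\cdot\mid D)$ for the posterior. Limits are taken as $N\to\infty$, in probability under the true law $P^*$ of the data. Throughout, $\ell=\log N$ and $|\cdot|$ is the Euclidean or Frobenius norm.

### 2.1 Quiet Changes

The information about a change on branch $e$, before and after adjusting for $y$ and $\mu$, is

$$I_e=x_e^TV^{-1}x_e,\qquad \tilde I_e=\min_{\beta_0,\beta_1}\big|V^{-1/2}(x_e-\beta_0\mathbf 1-\beta_1h)\big|^2.$$

**Definition:** A branch is *small* if $n_e\le \exp(\sqrt\ell)$, and *large* otherwise. A change $(e,\alpha)$ is *quiet* if $e$ is small,

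$$|\alpha|^2\le s_e^2\sqrt\ell,\qquad\text{and}\qquad I_e\,\alpha^TP\alpha\le2\ell-\ell^{3/4}.\tag{2}$$

All other changes are *loud*.

Write $K=J+L$, where $J$ counts quiet changes and $L$ counts loud ones. Let $\nu$ be the prior law of a single change on a uniformly chosen branch, and let $\theta(\omega)$ be its probability of being quiet.

A quiet change need not be weak. Its signal-to-noise ratio can diverge, so that it would be obvious if its branch were named in advance.

### 2.2 The Posterior Number of Changes

Our only requirement on the truth is that the model can describe it at moderate cost in Kullback–Leibler divergence:

$$\mathrm{KL}(P^*\,\|\,m)\le\ell^{\,C}\quad\text{for some constant }C\ge1.\tag{A}$$

This holds when the parameters, including the tree, are drawn from the prior conditioned on any event of probability at least $N^{-O(1)}$. By Lemma 3 below, it also holds in the following frequentist setting.

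**Definition:** In the *fixed-tree setting*, $\tau$ is known and all $t_e$ and $s_e$ lie between $N^{-C}$ and $N^C$. The data follow (1) with fixed values $P_0,y_0,\mu_0$ in the support of the prior, with $P_0$ positive definite. There is a bounded number of true changes, no two on sister branches, each with $|\alpha|\le Cs_e$. The trees for different $N$ need not be related.

**Claim 1:** *Under (A), the number of quiet changes keeps its Poisson law in the posterior, even conditionally on $\omega$ and on all loud changes:*

$$E\Big[\,d_{TV}\Big(\Pi(J\in\cdot\mid\omega,S_{\rm loud},D),\ \mathrm{Poisson}\big(\lambda\theta(\omega)\big)\Big)\ \Big|\ D\Big]\to0.$$

### 2.3 Model Selection

The Bayes factor for constant over relaxed drift is

$$BF_C=\frac{\Pi(K=0\mid D)}{\Pi(K\ge1\mid D)}\Big/\frac{\Pr(K=0)}{\Pr(K\ge1)}.$$

More than half the branches of every tree are external, and an external branch has $I_e\le t_e$. Claim 1 therefore gives a bound that does not depend on tree shape.

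**Claim 2:** *In the fixed-tree setting, suppose that for every $\varepsilon>0$ only $o(N)$ external branches have $s_e^2t_e>\varepsilon\log N$. Then*

$$BF_C\le1+e^{\lambda/2}+o_p(1).$$

*If $\lambda\le2$, then also $\max_k\Pi(K=k\mid Y)\le e^{-\lambda/2}+o_p(1)$.*

For the default prior these bounds are $1+\sqrt2\approx2.41$ and $1/\sqrt2\approx0.71$. In the limit, the evidence for constant drift cannot reach the value 3 that Kass and Raftery (1995) require for positive evidence. Nor can the posterior settle on any number of changes.

For an exact limit, we need most large branches, if there are many, to be informative:

$$\text{for every constant }H,\text{ only }o(N)\text{ large branches have }s_e^2\tilde I_e\le H\log N.\tag{B}$$

With $\zeta$ standard normal in $\mathbb R^M$, put

$$\theta_N=\frac1{2N-2}\sum_e\Pr\big(s_e^2I_e\,\zeta^TP_0\zeta\le2\log N\big).\tag{3}$$

**Claim 3:** *In the fixed-tree setting, suppose that the true drift is constant and that (B) holds. Then $\Pi(L=0\mid Y)\to1$,*

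$$d_{TV}\big(\Pi(K\in\cdot\mid Y),\mathrm{Poisson}(\lambda\theta_N)\big)\to0,\qquad \frac1{BF_C}-\frac{e^{\lambda\theta_N}-1}{e^\lambda-1}\to0.$$

*In particular, $BF_C\to\infty$ if and only if $\theta_N\to0$.*

## 3 Trees with Bounded Branch Lengths

Condition (B) is automatic for a broad class of trees, ultrametric or not.

**Claim 4:** *If all branch lengths lie in a fixed interval $[a,b]$ with $a>0$, and the $s_e$ are bounded away from zero, then (B) holds for every sequence of topologies. If $s_e=s$ is fixed, then $\theta_N\to1/2$ on ladder trees and $\theta_N\to1$ on balanced trees. On ladder trees with a common $s$ satisfying $s^2/\log N\to\infty$, we have $\theta_N\to0$.*

Under constant drift and the default prior, it follows that

$$BF_C=\frac1{2^{\theta_N}-1}+o_p(1)$$

on all such trees. The limit is $1+\sqrt2$ on ladders and 1 on balanced trees. Thus the constants in Claim 2 are sharp, and so is the order $\log N$ in its hypothesis.

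## 4 Serially Sampled Coalescent Trees

We now let the tree be unknown, with a serially sampled Kingman coalescent prior. The sampling dates are arbitrary points in a window of fixed width. The effective population size may vary over time but stays between two positive constants. We take $s_e=s$ fixed and allow sequences of any length.

**Claim 5:** *Draw $\omega$ from its prior and generate the data in either of two ways:*

1. *with constant drift;*
2. *with a fixed number of changes of fixed sizes, on branches selected from $\tau$ by any rule, provided that the number of distinct sampling dates is $o(\log N)$.*

*In both cases the posterior law of $K$ converges in total variation to $\mathrm{Poisson}(\lambda)$, and $BF_C\to1$.*

The second case includes an arbitrarily large fixed change affecting most of the sample. Adding sequences at the same few dates eventually erases the evidence for it. The information about the change stays bounded, while the prior probability of its branch falls like $1/N$.

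## 5 West Nile Virus and HIV-1 Antibody Resistance

A Poisson posterior links two summaries that Gill et al. report separately. If its mean is $\bar K$ and $\lambda=\log2$, then the Bayes factor for relaxed drift is $e^{\bar K}-1$. Table 1 makes this comparison.

| Trait | Reported $\bar K$ | $e^{\bar K}-1$ | Reported $1/BF_C$ |
|---|---|---|---|
| West Nile latitude | 0.63 | 0.88 | 0.87 |
| West Nile longitude | 0.71 | 1.03 | 1.04 |
| HIV-1 resistance to PG9 | 0.17 | 0.19 | 0.19 |
| HIV-1 resistance to PG16 | 0.2 | 0.22 | 0.20 |

*Table 1: The four analyses in which Gill et al. (2015) found no support for a drift change.*

For antibody VRC01 they report $\bar K=1.13$. One certain change plus a Poisson$(0.13)$ remainder gives $\Pi(K=1\mid D)=e^{-0.13}=0.88$, which is the reported value.

These comparisons are only illustrative. The West Nile analysis uses separate changes for each coordinate, and the antibody data involve just 35 subjects. Indeed, $BF_C\approx5$ for PG9 and PG16, above the asymptotic cap. Formula (3) suggests this can happen when $s^2t_eP$ is not small compared with $\log35\approx3.6$.

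## 6 Discussion

A Bayes factor usually favors a true simpler model because the data eventually contradict almost everything the larger model adds. Relaxed drift, however, puts a fixed share of its prior on changes near the tips. The data cannot rule these out collectively, and their number keeps its prior law.

Our results suggest two remedies. The first is to widen the prior on change sizes so that $s_e^2\tilde I_e/\log N\to\infty$ on all but $o(N)$ branches. Then (B) holds and $\theta_N\to0$.

The second leaves the model alone and reports $L$ in place of $K$, which can be computed from existing MCMC output. In the setting of Claim 3, $\Pi(L=0\mid Y)\to1$. Moreover, Claim 1 gives

$$\Pi(L=0\mid D)\le e^\lambda\,\Pi(K=0\mid D)+o_p(1),$$

so $L$ rejects constant drift whenever $BF_C\to0$.

The proof of Claim 1 uses only that $x_e$ is nonzero and vanishes outside its clade, so it applies equally to jumps in the trait mean. Our error bounds decay slowly, and the cutoffs defining quiet changes would need calibration in practice. We have not determined the law of $L$ when real changes are present, nor how many sampling dates suffice to detect a change on a coalescent tree.

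## Appendix

Write $z_e=V^{-1/2}x_e$. For a change $c=(e,\alpha)$ put $v_c=z_e\alpha^TP^{1/2}$, so that $|v_c|^2=I_e\alpha^TP\alpha$. We regard $\xi$ as the function of $(\omega,S,Y)$ defined by (1). Adding $c$ to $S$ multiplies the likelihood by

$$\Lambda(c)=\exp\big(\langle v_c,\xi\rangle-|v_c|^2/2\big).$$

Inequalities are asserted for sufficiently large $N$. We use two standard results.

*Gaussian concentration* (Boucheron et al., 2013, Theorems 3.20 and 5.6). If $f$ is $\kappa$-Lipschitz and $\xi$ is standard normal, then $\operatorname{Var}f(\xi)\le\kappa^2$ and $\Pr(|f-Ef|>t)\le2e^{-t^2/(2\kappa^2)}$.

*The Stein–Chen equation* (Barbour et al., 1992, Lemma 1.1.1). For $\kappa\ge0$ and $A\subseteq\{0,1,\dots\}$, there is a function $f$ with $|f|\le1$ and

$$\kappa f(j+1)-jf(j)=1_A(j)-\mathrm{Poisson}(\kappa)(A).$$

### A Tree Geometry

**Lemma 1:** *For $x\in\mathbb R^N$,*

$$x^TV^{-1}x=\min_f\sum_e(\Delta_ef)^2/t_e,\tag{4}$$

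*where $f$ ranges over functions on the nodes that vanish at the root and equal $x$ at the tips, and $\Delta_ef$ is the increment along $e$. Furthermore:*

*(a) $I_e$ is at most the total length of $e$ and its descendant branches.*

*(b) $(x_i-x_j)^2\le d(i,j)\,x^TV^{-1}x$, where $d$ is distance in the tree.*

*(c) For every $w\in\mathbb R^N$ and $n\ge1$,*

$$\sum_{e:\,n_e\le n}\langle z_e,w\rangle^2/I_e\le2n|w|^2.$$

**Proof:** The sum in (4) is the joint precision form of Brownian motion at all nodes. Marginalizing a Gaussian vector minimizes its precision form over the omitted coordinates, which gives (4). For (a), let $f$ be the time since the start of $e$ on its clade, and zero elsewhere. For (b), apply Cauchy–Schwarz along the path from $i$ to $j$.

For (c), eliminate internal nodes one at a time using

$$\min_r\sum_ic_i(f_i-r)^2=\sum_{i<j}\frac{c_ic_j}{\sum_kc_k}(f_i-f_j)^2.$$

This gives $x^TV^{-1}x=\sum_{0\le i<j\le N}c_{ij}(x_i-x_j)^2$ with all $c_{ij}\ge0$, where index 0 is the root and $x_0=0$. Put $g=V^{1/2}w$ and $g_0=0$. Since $x_e$ vanishes outside its clade, Cauchy–Schwarz gives

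$$\langle z_e,w\rangle^2=(x_e^TV^{-1}g)^2\le I_e\sum_{i<j:\ i\text{ or }j\text{ below }e}c_{ij}(g_i-g_j)^2.$$

The clades containing a given tip have distinct sizes, so at most $n$ of them have size at most $n$. Summing over $e$ therefore counts each pair at most $2n$ times. ∎

### B From the Prior to the Posterior

Put $k_N=\ell^{C+2}$, with $C$ as in (A).

**Definition:** An event concerning $(\omega,S,D)$ is *negligible* if its probability under the joint Bayesian model is at most $e^{-k_N}$.

The next argument goes back to Schwartz (1965); see also Kleijn (2021).

**Lemma 2:** *Under (A), every negligible event $\mathcal B$ satisfies $N\,\Pi(\mathcal B\mid D)\to0$. In particular, $E[K\mid D]\le k_N+o_p(1)$.*

**Proof:** Let $p^*$ be the true density and $r=\ell^{C+1}$. The negative part of $\log(p^*/m)$ has $P^*$-mean at most 1. Hence $P^*(p^*>e^rm)\le(\ell^C+1)/r\to0$. On the other hand,

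$$E^*\big[N\,\Pi(\mathcal B\mid D);\ p^*\le e^rm\big]\le Ne^r\int\Pi(\mathcal B\mid D)\,m\le Ne^{r-k_N}\to0.$$

Finally, $K<N$, and $\{K>k_N\}$ is negligible by the Poisson tail. ∎

Let $\mathcal N$ be the span of $V^{-1/2}\mathbf 1$ and $V^{-1/2}h$.

**Definition:** A matrix $\xi$ is *typical* if $|\xi^T\xi/N-I|\le N^{-2/5}$, and its projection on every subspace spanned by $\mathcal N$ and at most $2k_N$ of the $z_e$ has norm at most $N^{1/20}$.

**Lemma 3:** *In the fixed-tree setting, (A) holds and the true noise $\xi_0$ is typical with probability tending to one. With posterior probability tending to one,*

$$K\le k_N,\qquad|P-P_0|=O(N^{-2/5}),\qquad|B|=O(N^{1/20}),\tag{5}$$

*where $B$ is $V^{-1/2}$ times the difference between the fitted and true means of $Y$.*

**Proof:** By (4), the vectors $V^{-1/2}\mathbf 1$, $V^{-1/2}h$ and $z_e$ have norms at most $N^{O(1)}$. Consider the parameters that have the true changed branches and whose continuous coordinates are within $N^{-C'}$ of the truth. For a large constant $C'$, each gives a law within divergence 1 of $P^*$. Together they have prior mass $N^{-O(1)}$. Jensen's inequality gives $\mathrm{KL}(P^*\|m)=O(\ell)$, so (A) holds.

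The definition of a typical matrix involves at most $(2N)^{2k_N}$ subspaces, each of dimension at most $2k_N+2$. Chi-square tail bounds show that a standard normal matrix fails to be typical with probability at most $\exp(-cN^{1/10})$. By Lemma 2, we may therefore assume that $K\le k_N$ and that both $\xi$ and $\xi_0$ are typical.

The columns of $B=\xi_0P_0^{-1/2}-\xi P^{-1/2}$ lie in one of these subspaces, say $U$. The two terms thus have the same projection on $U^\perp$. Equating the Gram matrices of these projections gives

$$P^{-1/2}\big(I+O(N^{-2/5})\big)P^{-1/2}=P_0^{-1/2}\big(I+O(N^{-2/5})\big)P_0^{-1/2}.$$

This proves the bound on $P$. Projecting on $U$ then proves the bound on $B$. ∎

### C The Poisson Limit

**Proof of Claim 1:** We show that the total posterior weight for adding a quiet change is nearly constant, and then apply the Stein–Chen equation. Schuhmacher and Stucki (2014) use this general strategy for Gibbs point processes.

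*Step 1: adding a change.* Let $\nu_S$ be $\nu$ conditioned on the $2(N-1-K)$ branches where a further change is allowed. Set $\nu_S=0$ if $K=N-1$. Adding one allowed branch multiplies the prior probability of the branch set by $\lambda/(2(N-1-K))$. Hence, for nonnegative or bounded $g$,

$$E\Big[\sum_{c\in S}g(\omega,S\setminus c,c)\,\Big|\,D\Big]=\lambda\,E\Big[\int g(\omega,S,c)\Lambda(c)\,\nu_S(dc)\,\Big|\,D\Big].\tag{6}$$

Put $W=\int\Lambda\,d\nu_S$ and $W_q=\int_{\rm quiet}\Lambda\,d\nu_S$. Taking $g=1$ gives $\lambda E[W\mid D]=E[K\mid D]$. We will prove

$$E\big[\,|W_q-\theta(\omega)|\ \big|\ D\big]\to0.\tag{7}$$

*Step 2: truncation.* Set $u=\ell^{3/4}/6$, $\Lambda_*=Ne^{-2u}$ and $\rho=u/(2\ell)$. A quiet change has $|v_c|^2/2\le\ell-3u$. If also $\Lambda(c)>\Lambda_*$, then $\langle v_c,\xi\rangle-|v_c|^2>u$. A slightly larger change then fits much better:

$$\log\frac{\Lambda(e,(1+\rho)\alpha)}{\Lambda(e,\alpha)}=\rho\big(\langle v_c,\xi\rangle-|v_c|^2\big)-\frac{\rho^2|v_c|^2}2\ge\rho u-\rho^2\ell=\frac{\sqrt\ell}{144}.$$

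By (2), the enlargement lowers the log prior density by at most $3\rho\sqrt\ell/2=\ell^{1/4}/8$. The substitution $\alpha\mapsto(1+\rho)\alpha$ has Jacobian greater than one, so

$$0\le W_q-\int_{\rm quiet}\min(\Lambda,\Lambda_*)\,d\nu_S\le e^{-\sqrt\ell/200}\,W.$$

Let $F=\int_{\rm quiet}\min(\Lambda,\Lambda_*)\,d\nu$. Replacing $\nu_S$ by $\nu$ changes the truncated integral by at most $\Lambda_*K/(N-1)$. By Lemma 2,

$$E\big[|W_q-F|\ \big|\ D\big]\le\big(\lambda^{-1}e^{-\sqrt\ell/200}+2e^{-2u}\big)E[K\mid D]\to0.\tag{8}$$

*Step 3: concentration.* For fixed $\omega$, the quantity $F$ is a function of $\xi$ alone. The map $r\mapsto\min(e^r,\Lambda_*)^{1/2}$ is $\sqrt{\Lambda_*}/2$-Lipschitz. The triangle inequality in $L^2(\nu)$, followed by Lemma 1(c) for each column of $\xi-\xi'$, gives

$$\begin{aligned}\big(\sqrt{F(\xi)}-\sqrt{F(\xi')}\big)^2&\le\frac{\Lambda_*}4\int_{\rm quiet}\langle v_c,\xi-\xi'\rangle^2\,\nu(dc)\\&\le\frac{\Lambda_*}4\cdot\frac{2\ell\cdot2e^{\sqrt\ell}}{2N-2}\,|\xi-\xi'|^2\le e^{-u}|\xi-\xi'|^2.\end{aligned}$$

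Under the joint model, $\xi$ is standard normal given $\omega$. Write $E_\xi$ for this expectation and $\Phi$ for the standard normal distribution function. For a quiet change, exponential tilting gives

$$1\ge E_\xi\min(\Lambda,\Lambda_*)\ge E_\xi[\Lambda;\Lambda\le\Lambda_*]\ge\Phi\big(u/\sqrt{2\ell}\big)\to1.$$

Thus $E_\xi F=\theta(\omega)+o(1)$ uniformly in $\omega$. By Gaussian concentration, $\operatorname{Var}_\xi\sqrt F\le e^{-u}$, and the event $|\sqrt F-E_\xi\sqrt F|>e^{-u/4}$ has probability at most $2\exp(-e^{u/2}/2)$. This event is negligible. Off it, $F=\theta(\omega)+o(1)$ uniformly, and on it, $|F-\theta|\le N$. Lemma 2 and (8) now prove (7).

*Step 4: Poisson approximation.* Let $\mathcal H=(\omega,S_{\rm loud})$. Adding a quiet change leaves $\mathcal H$ unaltered. For $|f|\le1$, identity (6) therefore gives

$$E[Jf(\mathcal H,J)\mid D]=\lambda E[W_qf(\mathcal H,J+1)\mid D].$$

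For each $\mathcal H$, let $f(\mathcal H,\cdot)$ solve the Stein–Chen equation with $\kappa=\lambda\theta(\omega)$, for the set on which the conditional posterior probabilities of $J$ exceed the Poisson probabilities. The expectation in Claim 1 then equals

$$\lambda E\big[(\theta(\omega)-W_q)f(\mathcal H,J+1)\mid D\big],$$

which tends to zero by (7). ∎

### D Bayes Factors

**Proof of Claim 2:** By Lemma 3, we may restrict $P$ to a bounded neighborhood of $P_0$. External branches are small and have $I_e\le t_e$. The hypothesis therefore gives $\theta(\omega)\ge1/2-o(1)$ uniformly on this neighborhood.

Claim 1 yields $\Pi(K=0\mid Y)\le e^{-\lambda/2}+o_p(1)$. Since $\Pr(K=0)\to e^{-\lambda}$,

$$BF_C\le\frac{e^\lambda-1}{e^{\lambda/2}-1}+o_p(1)=1+e^{\lambda/2}+o_p(1).$$

The largest atom of Poisson$(\kappa)$ is nonincreasing in $\kappa$, by convolution, and equals $e^{-\kappa}$ for $\kappa\le1$. Applying this to $K=L+J$ conditionally on $\mathcal H$ proves the second bound. ∎

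**Proof of Claim 3:** The distribution function of $\log(\zeta^TP_0\zeta)$ is uniformly continuous. Hence

$$\chi(\varepsilon):=\sup_{r>0}\Pr\big(r\le\zeta^TP_0\zeta\le(1+\varepsilon)r\big)\to0\quad\text{as }\varepsilon\to0.\tag{9}$$

Let $\mathcal P$ be the neighborhood of $P_0$ in (5). Large branches contribute $o(1)$ to (3), by (B) and $I_e\ge\tilde I_e$. The first inequality in (2) fails with $\nu$-probability $o(1)$. Together with (9), these facts give $\theta(\omega)=\theta_N+o(1)$ uniformly on $\mathcal P$. By Claim 1, it remains to show $\Pi(L\ge1\mid Y)\to0$.

*Step 1: removing $y$, $\mu$ and $P$.* Let $Z$ and $R$ be the projections of $V^{-1/2}Y$ on $\mathcal N$ and $\mathcal N^\perp$. Let $\tilde z_e$ be the projection of $z_e$ on $\mathcal N^\perp$, so that $|\tilde z_e|^2=\tilde I_e$, and put $B_S=\sum_{(e,\alpha)\in S}\tilde z_e\alpha^T$. After integrating out $(y,\mu)$, the likelihood is

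$$g(Z\mid P,S)\;p(R\mid P)\;\exp\operatorname{tr}\big\{P(B_S^TR-B_S^TB_S/2)\big\}.\tag{10}$$

Here $p$ is the density of $R$ without changes, and $g$ is a normal density whose covariance does not depend on $S$.

The quadratic form in the exponent of $g(Z\mid P,\emptyset)$ is the minimum over $(y,\mu)$ of the sum of the noise and prior quadratic forms. Evaluating at $(y_0,\mu_0)$ bounds it by $O_p(1)$, because $\dim\mathcal N\le2$. Consequently,

$$\sup_{P\in\mathcal P,\,S}\frac{g(Z\mid P,S)}{g(Z\mid P,\emptyset)}=O_p(1).$$

Suppose that (5) holds and $\xi_0$ is typical. Since $B_S$ is the projection of $B$ on $\mathcal N^\perp$, both $B_S^TR$ and $B_S^TB_S$ are $O(N^{1/10})$. Replacing $P$ by $P_0$ therefore changes the trace in (10) by $O(N^{-3/10})$.

Let $\mathcal L$ consist of the sets $S$ that contain a change which is loud for some $P\in\mathcal P$. Comparing with the posterior mass of $\{K=0,\ P\in\mathcal P\}$ gives

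$$\Pi(L\ge1\mid Y)\le o_p(1)+O_p(1)\,\frac{q(R)}{p(R\mid P_0)},\qquad q(R)=\int_{\mathcal L}p(R-B_S\mid P_0)\,\pi(dS),\tag{11}$$

where $\pi$ is the prior on $S$.

*Step 2: a test.* For $\tilde I_e>0$ put $T_e=P_0^{1/2}R^T\tilde z_e/\tilde I_e^{1/2}$. For $0<\varepsilon<1$, let

$$A_\varepsilon=\Big\{\max_e|T_e|^2\le(2+\varepsilon)\ell\Big\}.$$

Under the truth each $T_e$ is standard normal, so $P^*(A_\varepsilon)\to1$ by a union bound. We will show that

$$\limsup_N\int_{A_\varepsilon}q\le\lambda\chi(3\varepsilon).\tag{12}$$

Markov's inequality on $A_\varepsilon$, followed by $\varepsilon\to0$, then shows that the ratio in (11) tends to zero.

Draw $S$ from $\pi$, and draw $R$ given $S$ with precision $P_0$. The integral in (12) is the probability that $S\in\mathcal L$ and $A_\varepsilon$ occurs. Since $K$ is tight and $EK\le\lambda$, it suffices to bound this probability by $k\chi(3\varepsilon)+o(1)$ given $K=k$. In random order, each changed branch is uniform on all $2N-2$ branches. Given one of them, another is uniform on $2N-4$ branches.

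Choose $H_N\to\infty$ with $H_N\le\ell$, slowly enough that (B) holds with $H=H_N$. Let $\Gamma$ be the largest value of $s_e^2\tilde I_e$ among the changed branches.

Suppose first that $\Gamma>H_N\ell$. Given the branches, the score $T_e$ of a maximizing branch is centered normal with covariance at least $\Gamma P_0$. The probability of $A_\varepsilon$ is then $O(H_N^{-M/2})=o(1)$.

Now suppose that $\Gamma\le H_N\ell$. By (B), all changed branches are small, apart from an event of probability $o(1)$. By Lemma 1(c), for any unit vector $w$, at most $2e^{\sqrt\ell}N^{1/2}=o(N)$ small branches have $|\langle z_e,w\rangle|>N^{-1/4}|z_e|$. Apply this to an orthonormal basis of $\mathcal N$ and to the directions of the other changed branches. Outside another event of probability $o(1)$, all changed branches have $\tilde I_e=(1-o(1))I_e$, and their vectors $\tilde z_e$ have pairwise cosines $O(N^{-1/4})$.

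The other changes thus contribute $O_p(N^{-1/4}\sqrt\Gamma)=o_p(1)$ to each score, and

$$|T_e|=(1-o(1))|v_c|+O_p(1)\qquad\text{for }c=(e,\alpha)\in S.$$

On $A_\varepsilon$ we may therefore assume that all $|v_c|^2\le(2+2\varepsilon)\ell$. Membership in $\mathcal L$ then requires either a failure of the first inequality in (2), or a change with

$$(2-\varepsilon)\ell\le|v_c|^2\le(2+2\varepsilon)\ell.$$

These events have probabilities $o(1)$ and at most $k\chi(3\varepsilon)$, respectively. This proves (12). ∎

### E Bounded Branch Lengths

**Proof of Claim 4:** Put $r=\lceil\ell^2\rceil$. Call a branch *deep* if it has at least $r$ ancestral branches and begins a descending path of at least $r$ branches.

Clades at a given level are disjoint, so at most $rNe^{-\sqrt\ell}$ large branches fail the first condition. Each tip lies below at most $r$ branches that fail the second, which gives the same bound for those. Hence all but $o(N)$ large branches are deep.

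Below either child branch of any node, there is a tip within $1+\log_2N$ steps of that node: always descend into the smaller clade. Let $e$ be deep and start at node $p$. Choose tips 1 and 2 outside the clade of $e$, within $O(\ell)$ steps of the $r$th ancestor of $p$ and of $p$ itself. Choose tips 3 and 4 inside the clade, within $O(\ell)$ steps of $p$ and of a node $r$ steps below $p$. Then

$$h_2-h_1,\ h_4-h_3\ge ar-O(\ell),\qquad d(1,2),\ d(3,4)\le br+O(\ell).$$

Across these two pairs, the vector $x_e-\beta_0\mathbf 1-\beta_1h$ has differences $-\beta_1(h_2-h_1)$ and $(1-\beta_1)(h_4-h_3)$. One of $|\beta_1|$ and $|1-\beta_1|$ is at least $1/2$. Lemma 1(b) gives $\tilde I_e\ge c\ell^2$ for a constant $c>0$, proving (B).

For fixed $s$, Lemma 1(a) gives $I_e\le2bn_e$, so a branch with bounded $n_e$ has summand $1-o(1)$ in (3). In a balanced tree, the fraction of branches with $n_e>n$ is $O(1/n)$, and so $\theta_N\to1$. In a ladder, all but $o(N)$ internal branches are large, and (B) gives $\theta_N\to1/2$.

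Finally, every branch of a ladder separates two tips at distance at most $3b$. Lemma 1(b) gives $I_e\ge a^2/(3b)$, so $\theta_N\to0$ when $s^2/\ell\to\infty$. ∎

### F Coalescent Trees

**Proof of Claim 5:** *Step 1: clade sizes and tree length.* Measure time backward in coalescent units, from the latest sample to the root. Its total duration has bounded expectation, since the window is bounded and the remaining lineages merge in expected time at most 2.

Fix $1\le n\le N$. Let $k(t)$ count all lineages, and let $k'(t)$ count those with more than $n$ sampled descendants. There are $N-1$ mergers, and at most $N/n$ of them join two lineages of the second kind. Each pair merges at rate one, so

$$E\int\binom k2dt=N-1,\qquad E\int\binom{k'}2dt\le N/n.$$

Since $j^2\le4\binom j2+1$, we obtain $E\int k^2=O(N)$ and $E\int k'^2=O(N/n)$. By Cauchy–Schwarz, the expected tree length is $O(\sqrt N)$.

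Mergers involving a lineage of the second kind occur at rate at most $kk'$, and each ends at most two such lineages. Therefore

$$E\,\#\{e:n_e>n\}\le2E\int kk'\,dt=O(N/\sqrt n).$$

By Lemma 1(a), $\sum_{n_e\le n}I_e$ is at most $n$ times the tree length. Drawing $\omega$ from its prior and $c$ from $\nu$, and taking $n=N^{1/4}$, gives

$$\gamma:=E\min(1,|v_c|)=O\big(n^{-1/2}+n^{1/2}N^{-1/4}\big)=O(N^{-1/8}).$$

*Step 2: constant drift.* Let $m_j$ be the marginal density of $D$ given $K=j$, and let $\pi_j=\Pr(K=j)$. Translating a standard normal law by $v$ changes it by at most $\min(1,|v|)$ in total variation. Conditioning on $\omega$ and adding changes one at a time gives $\|m_j-m_0\|_1\le2j\gamma$. Since $\Pi(K=j\mid D)=\pi_jm_j/m$,

$$E_{m_0}\sum_j|\Pi(K=j\mid D)-\pi_j|\le\|m-m_0\|_1+\sum_j\pi_j\|m_j-m_0\|_1\le4\lambda\gamma=O(N^{-1/8}).\tag{13}$$

This proves the first case.

*Step 3: information in a true change.* Return to calendar time. For each sampling date $d$, let $G_d$ be the supremum of $r$ times the number of lineages at time $d-r$. Here $d-r$ ranges back to the preceding sampling date, or to the root if there is none.

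Let $U_j=\sum_{i\ge j}E_i/\binom i2$, with independent standard exponentials $E_i$. This is the time a coalescent started from infinity takes to fall below $j$ lineages. No samples enter during the interval defining $G_d$, so $G_d$ is stochastically bounded by a constant multiple of $1+\sup_{j\ge2}jU_j$. The added 1 covers periods with a single lineage, which lie inside the window. The variable $jU_j$ has mean at most 4 and fourth central moment $O(j^{-2})$. These moments are summable, so $EG_d=O(1)$ uniformly.

For any branch $e$, divide the time from its start to the last sample at the intervening sampling dates. On its clade, let $f$ start at zero and have slope 2 during the earlier half of each interval and slope 0 during the later half. Set $f=0$ elsewhere. Then $f=x_e$ at the tips.

The number of lineages during the earlier half of an interval is at most the number at its midpoint. An interval ending at $d$ therefore contributes at most $4G_d$ to the integral of $f'^2$ over the tree. This integral bounds the sum in (4). Hence, in the second case,

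$$E\max_eI_e\le4\sum_dEG_d=o(\ell).$$

*Step 4: change of measure.* The sum $v^*$ of the vectors $v_c$ over the true changes satisfies $|v^*|^2=o_p(\ell)$. Under the truth, the log likelihood ratio of $(\omega,D)$ against the law without changes is $|v^*|^2/2+|v^*|Z_0$, with $Z_0$ standard normal. It is at most $\ell/16$ with probability tending to one.

By (13) and Markov's inequality, for every $\varepsilon>0$,

$$P^*\Big(\sum_j|\Pi(K=j\mid D)-\pi_j|>\varepsilon\Big)\le o(1)+\varepsilon^{-1}N^{1/16}\,O(N^{-1/8})\to0.$$

Since $(\pi_j)$ converges to Poisson$(\lambda)$, the claim follows. ∎
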